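# Reversible Mixtures of Additive Noise Models: Examples of Every Order and a Classification under Hyperbolic Secant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of additive noise models (ANM-MM) generates the effect by one of finitely many mechanisms, chosen independently of the cause, plus independent noise. Hu et al. (2018) studied its identifiability by reducing a backward mixture to single backward models. We show that no reduction to a bounded number of backward mechanisms is possible. For all $C,\tilde C\ge1$ we construct a positive real-analytic density that is an ANM-MM with $C$ mechanisms in one direction and $\tilde C$ in the other, and that needs this many whatever the noise laws. For $\tilde C\ge2$ it can be chosen to violate the differential equations asserted in their Theorem 1. We then prove that the construction is exhaustive among dependent pairs with continuous mechanisms and hyperbolic secant noise in both directions. For every such pair, the distribution functions extend to conformal maps onto rectangles with finitely many slits, and the copula density solves a wave equation.

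## 1 Introduction

Functional causal models decide whether $X$ causes $Y$ by asking in which direction a restricted model fits. For the additive noise model (ANM) $Y=f(X)+\epsilon$, Hoyer et al. [4] showed that a smooth backward ANM forces a differential equation on the density of the cause. Under regularity assumptions, Zhang and Hyvärinen [10] solved this equation and found five exceptional situations, all with invertible $f$.

For heterogeneous data, Hu et al. [5] introduced the ANM mixture model (ANM-MM), in which each observation uses one of $C$ mechanisms. They observed that the new difficulty is a many-to-one correspondence between these and the $\tilde C$ mechanisms of a backward model. Their Theorem 1 splits the data by backward label and concludes that $\tilde C$ equations of the type in [4] must hold. Liu et al. [7] state a similar system for a related model. We know of no published counterpart of the list in [10] for nonlinear mixtures.

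A small example shows that many-to-one correspondences do occur. Let
$$p(x,y)\propto\frac{\cosh x}{e^{-y}(\cosh 2x+3)+e^{y}(\cosh 2x+2)}. \tag{1}$$
As a function of $y$, this is proportional to $\operatorname{sech}(y-f(x))$. As a function of $x$, it is proportional to $\operatorname{sech}(x-g(y))+\operatorname{sech}(x+g(y))$. Here
$$f(x)=\frac12\log\frac{\cosh2x+3}{\cosh 2x+2},\qquad \cosh 2g(y)=\frac{3e^{-y}+2e^y}{e^{-y}+e^y}.$$
So a single ANM with a non-invertible mechanism is also a backward mixture of two ANMs.

This raises two questions: 1) *order:* how many backward mechanisms must an identifiability theorem take into account? 2) *classification:* which mixtures are reversible? For the first, we show that every pair $(C,\tilde C)$ occurs as the pair of minimal numbers of mechanisms (Theorem 1). Suitable examples contradict Theorem 1 of [5] for all $C\ge1$ and $\tilde C\ge2$ (Theorem 2). We answer the second question completely when the mechanisms are continuous and both noises are hyperbolic secant (Theorem 3).

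The classification is a problem of compatible conditionals in the sense of [1]. Our conformal maps are rectangular relatives of the comb maps of Marchenko and Ostrovskii [8], surveyed in [2]. The simplest of our copulas belong to a class of Ferguson [3]. The minimality proof uses non-parallel regression functions, an idea familiar from mixtures of regressions [6].

Section 2 gives the construction and its consequences for causal inference and clustering. Section 3 states the classification, Section 4 gives closed forms, and Section 5 concludes. The two longer proofs are in the supplementary.

## 2 Billiard Mixture Model

### 2.1 Model definition

Write $q(z)=1/(\pi\cosh z)$ for the hyperbolic secant density.

**Definition 1 (ANM-MM [5]).** A pair follows an ANM-MM $X\to Y$ of *order* $C$ if
$$Y=f_\theta(X)+\epsilon,$$
where $X,\theta,\epsilon$ are independent, $\Pr(\theta=c)=a_c>0$ for $c=1,\dots,C$, and $f_1,\dots,f_C$ are distinct measurable functions. We call it a *sech model* if the $f_c$ are continuous on $\mathbb R$ and $\epsilon$ has density $q$. A backward model is written $X=g_\omega(Y)+\tilde\epsilon$, with weights $b_d$.

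Since $X$ and $Y$ can be rescaled separately, fixing both noise scales loses no generality.

**Definition 2 (Comb map).** A *comb* of width $n$ and height $h$ is the rectangle $(0,n)\times(0,h)\subset\mathbb C$ with finitely many vertical slits $\{t_j\}\times[\tau_j,h)$ removed, where $0<t_j<n$ and $0<\tau_j<h$. There may be no slits. The comb is *integral* if $n$ and all $t_j$ are integers, and *full* if in addition it is slit at each of $1,\dots,n-1$. Its *comb map* is a conformal map $T$ from the strip $\Sigma=\{0<\operatorname{Im}z<\pi/2\}$ onto the comb that takes $\mathbb R$ increasingly onto $(0,n)$.

The map exists by the Riemann mapping theorem and is unique up to a real translation of its argument. Put $\Lambda=\mathbb R+i\pi/2$. Schwarz reflection gives the following standard facts about maps onto polygons.

- $T$ is holomorphic on $|\operatorname{Im}z|<\pi/2$, with $T'>0$ on $\mathbb R$ and $|T'(z)|\asymp e^{-|\operatorname{Re}z|}$ as $|\operatorname{Re}z|\to\infty$.
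- $T$ continues across $\Lambda$ except at preimages of top corners, where each side of a slit has its own corner. Near such a corner $t_0$, the inverse $T^{-1}$ is an even holomorphic function of $t-t_0$ with nonzero second derivative. Hence $|T'|\asymp|T-t_0|^{-1}$ there.
- On $\Lambda$, $T'$ is real over the top side and imaginary over the vertical sides. Its only zeros are simple zeros at the preimages of the slit tips.

Next wrap the noise around the circle $\mathbb R/2\mathbb Z$ and fold it:
$$\phi_h(z)=\frac1{2h}\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(z+2j)}{2h},\qquad k_h(t,r)=\phi_h(t-r)+\phi_h(t+r).$$
For real $r$ and $|\operatorname{Im}t|<h$, Poisson summation gives
$$k_h(t,r)=1+2\sum_{j\ge1}\frac{\cos\pi jt\,\cos\pi jr}{\cosh\pi jh}. \tag{2}$$
Let $\rho$ be a finitely supported probability measure on $\mathbb R/2\mathbb Z$ that is symmetric under $\vartheta\mapsto-\vartheta$. Its coefficients $\hat\rho_j=\int e^{i\pi j\vartheta}\rho(d\vartheta)$ are real, so
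$$W(s,t):=\int k_h(t,s+\vartheta)\,\rho(d\vartheta)=1+2\sum_{j\ge1}\hat\rho_j\frac{\cos\pi js\,\cos\pi jt}{\cosh\pi jh} \tag{3}$$
is positive, real-analytic and symmetric on $\mathbb R^2$.

**Definition 3 (Billiard law).** Let $S$ and $T$ be maps of integral combs with widths $m$ and $n$ and a common height $h$. Let $\rho$ be as above, with $\ell$ atoms. The *billiard law* of type $(m,n,\ell)$ has density
$$p(x,y)=\frac{S'(x)\,T'(y)}{mn}\,W\big(S(x),T(y)\big). \tag{4}$$

The name comes from the lines $t\equiv\pm(s+\vartheta)\pmod 2$ along which $W$ concentrates for small $h$. They are billiard trajectories in $[0,m]\times[0,n]$.

### 2.2 Causal inference: reversibility of every order

The construction rests on the fact that a comb map turns folded noise on an interval into additive noise on the line.

**Lemma 1.** *Let $T$ be the map of an integral comb of width $n$ and height $h$. There are bounded, nonconstant, real-analytic functions $\psi_1,\dots,\psi_n$ on $\mathbb R$ such that*
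$$T'(y)\,k_h(T(y),r)=\sum_{j=1}^n q\big(y-\psi_j(r)\big)\qquad(y,r\in\mathbb R). \tag{5}$$
*For $r\notin\mathbb Z$, the numbers $T(\psi_j(r)+i\pi/2)-ih$ are the $n$ points of $(\pm r+2\mathbb Z)\cap(0,n)$. If the comb is full, the ranges of $\psi_1,\dots,\psi_n$ are disjoint intervals in increasing order, and $\psi_j'=0\ne\psi_j''$ at every integer.*

*Sketch of proof.* Both sides of (5) continue to $\Sigma$, are imaginary on $\Lambda$, and have the same poles and residues there. The maximum principle forces them to agree. The full proof is in Supplementary A.

**Theorem 1.** *Let $(X,Y)$ have a billiard law of type $(m,n,\ell)$.*

1. *It follows a sech model $X\to Y$ of order $n\ell$ and a sech model $Y\to X$ of order $m\ell$. All mechanisms of these models are bounded, nonconstant and real-analytic.*
2. *No ANM-MM in either direction has smaller order, whatever its noise law and mechanisms.*

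*In particular, type $(\tilde C,C,1)$ realizes any prescribed pair $(C,\tilde C)$ of minimal forward and backward orders.*

*Proof.* (1) Choose real representatives of the atoms of $\rho$. By (3) and (5),
$$p(x,y)=\frac{S'(x)}m\sum_{\vartheta}\sum_{j=1}^n\frac{\rho(\{\vartheta\})}{n}\,q\big(y-\psi_j(S(x)+\vartheta)\big).$$
This is the density of a sech model with cause density $S'/m$ and mechanisms $\psi_j(S(\cdot)+\vartheta)$. For all but finitely many $x$, the sets $\pm(S(x)+\vartheta)+2\mathbb Z$ are disjoint for different $\vartheta$ and contain no integer. By Lemma 1, the $n\ell$ mechanisms are therefore distinct. The backward model follows from $W(s,t)=W(t,s)$.

(2) By symmetry it suffices to treat $X\to Y$. We first show that no two of our mechanisms differ by a constant $\delta\ne0$. By Lemma 1, each mechanism $f$ satisfies
$$T'(f(x)+i\pi/2)^2f'(x)^2=S'(x)^2$$
outside a finite set. If $f+\delta$ did too, then $T'(z+\delta)^2=T'(z)^2$ on an interval of $\Lambda$, and hence on $\mathbb R$. This is impossible, because $T'$ is positive on $\mathbb R$ and tends to zero.

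Put $\mu_x=\sum_ca_c\delta_{f_c(x)}$. Let $\mu'_x$ be the corresponding measure of another ANM-MM $X\to Y$, with noise law $Q$. Then $q*\mu_x=Q*\mu'_x$ for all $x$ in a set of full measure. Fix $x_0$ in that set. For any $x$ in it,
$$q*\mu_x*\mu'_{x_0}=Q*\mu'_x*\mu'_{x_0}=q*\mu_{x_0}*\mu'_x .$$
The Fourier transform of $q$ has no zeros, so $\mu_x*\mu'_{x_0}=\mu_{x_0}*\mu'_x$.

Let $\mathcal G$ be the countable group generated by the atoms of $\mu_{x_0}$ and $\mu'_{x_0}$. The last identity shows that $\mu_x$ and $\mu'_x$ give equal mass to each coset of $\mathcal G$. The differences $f_c-f_{c'}$ are analytic and nonconstant, so for all but countably many $x$ the $n\ell$ values $f_c(x)$ lie in distinct cosets. Thus $\mu'_x$ has at least $n\ell$ atoms. ∎

Taking $C=1$, we obtain for every $\tilde C$ a single ANM that has a backward mixture of order $\tilde C$ and none of lower order. Excluding backward mixtures up to a fixed order therefore never excludes them all.

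We now compare with [5]. For a probability vector $\alpha$, possibly with zero entries, put
$$L(x,y)=\xi(x)+\log\sum_c\alpha_c\,p_\epsilon(y-f_c(x)).$$
If the density $e^L$ has a smooth backward ANM, then
$$L_{xy}L_{xxx}=L_{xxy}L_{xx}. \tag{6}$$
This is Lemma 1 of [5], in the form obtained in its proof before the final division. Theorem 1 of [5] asserts that a backward ANM-MM forces (6), with $\xi=\log p_X$, once for each backward label. There $\alpha$ is the law of $\theta$ among the observations with that label. Our next result shows that no choice of $\alpha$, or even of $\xi$, works.

**Theorem 2.** *Take a billiard law with $m\ge2$ and $\rho=\delta_0$ in which the comb of $T$ is full, and let $f_c=\psi_c\circ S$ be its forward mechanisms. For every probability vector $\alpha$ and every $\xi\in C^3(\mathbb R)$, equation (6) fails on a nonempty open set where $L_{xy}L_{xx}\ne0$. Hence Theorem 1 of [5] is false for every $C\ge1$ and $\tilde C\ge2$.*

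*Proof.* Let $x_0=S^{-1}(1)$, which exists because $m\ge2$. By Lemma 1, the values $f_c(x_0)$ are distinct and $f_c'(x_0)=0\neq f_c''(x_0)$. So $L_{xy}(x_0,\cdot)\equiv0$, and
$$L_{xx}(x_0,y)=\xi''(x_0)-\frac{\sum_c\alpha_cf_c''(x_0)\,q'(y-f_c(x_0))}{\sum_c\alpha_c\,q(y-f_c(x_0))}.$$
If $\alpha_c>0$, the numerator has a double pole at $y=f_c(x_0)+i\pi/2$, where the denominator has a simple pole. Thus $L_{xx}(x_0,\cdot)$ is not constant on $\mathbb R$, and $L_{xxy}L_{xx}\ne0$ at some real point $(x_0,y_0)$. The left side of (6) vanishes at that point. By continuity, (6) fails on a neighborhood where $L_{xxy}L_{xx}\ne0$. Since $L_{xxy}\neq0$ there, $L_{xy}$ is nonzero on a nonempty open subset of it. ∎

In particular, these mixtures are reversible although none of their component ANMs has a smooth backward ANM. The step that fails in [5] is the splitting of the data. Conditioning on $\omega=d$ multiplies the density by $\Pr(\omega=d\mid x,y)$, which can destroy the independence of $X$, $\theta$ and $\epsilon$.

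### 2.3 Mechanism clustering of billiard laws

The two directions can also define clusterings that are each nearly recoverable but are unrelated to one another.

**Proposition 1.** *Let both combs be full, $\rho=\delta_0$ and $h\le1$. Then $I=\lceil S(X)\rceil$ and $J=\lceil T(Y)\rceil$ are independent and uniform. In the two models of Theorem 1,*
$$\Pr(\theta\ne J)\le3h\log(en/h),\qquad\Pr(\omega\ne I)\le3h\log(em/h).$$

*Proof.* The pair $(S(X),T(Y))$ has density $W/(mn)$. By (3), each unit cell has mass $1/(mn)$, which proves the first claim.

Put $Z=f_\theta(X)$. For $1\le j<n$ let $y_j=T^{-1}(j)$, and let $\delta_j$ be the probability that exactly one of $Y\le y_j$ and $Z\le y_j$ holds. By Lemma 1, $\{\theta\le j\}$ is a sublevel set of $Z$. Its probability is $j/n=\Pr(Y\le y_j)$, so it differs from $\{Z\le y_j\}$ by an event of probability at most $\delta_j$. Hence $\Pr(\theta\ne J)\le2\sum_j\delta_j$.

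The map $T$ takes $|\operatorname{Im}z|<\pi/2$ into $|\operatorname{Im}t|<h$, so the Schwarz lemma gives $p_Y=T'/n\le2h/(\pi n)$. For $M=\log(n/h)$,
$$\delta_j\le\Pr(|\epsilon|>M)+\Pr(|Y-y_j|\le M)\le\frac{4h}{\pi n}(1+M).$$
Summing proves the bound for $\theta$, and the bound for $\omega$ is symmetric. ∎

## 3 Classification of Reversible Sech Models

Under hyperbolic secant noise there are no further examples.

**Theorem 3.** *A dependent pair $(X,Y)$ follows sech models in both directions, of any finite orders, if and only if it has a billiard law.*

*Sketch of proof.* The function $e^{-x-y}p(x,y)$ is rational in $(e^{2x},e^{2y})$. Because the mixing weights are constant, the continued distribution functions of $X$ and $Y$ are affinely related along its polar curve. A maximum principle on that curve shows that both are comb maps. The copula density extends across the slits and is determined by its poles, which gives (4). The full proof is in Supplementary B.

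Within the class of sech models, this supplies a replacement for the condition in [5].

**Corollary 1.** *Let a dependent pair follow sech models of orders $C$ and $\tilde C$ in the two directions. Then:*

1. *$p_X(x)\asymp e^{-|x|}$, and every mechanism is bounded;*
2. *the copula density $\gamma$ satisfies $n^2\gamma_{ss}=m^2\gamma_{tt}$ for some positive integers $n\le C$ and $m\le\tilde C$;*
3. *the law belongs to one of finitely many families, each with at most $C+\tilde C+1$ real parameters.*

*Proof.* By Theorems 3 and 1, the law is a billiard law with $n\ell\le C$ and $m\ell\le\tilde C$. We have $p_X=S'/m$. The conditional density determines the set of mechanism values by deconvolution, so these values are bounded. The copula density is $W(ms,nt)$, and (3) gives the wave equation.

The parameters are $h$, two translations, $m+n-2$ slit depths (possibly zero), and $\ell-1$ parameters of $\rho$. Their number is $m+n+\ell\le C+\tilde C+1$. ∎

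## 4 Examples

**No slits.** Choose an elliptic modulus $\kappa$ whose complete integrals satisfy $K'/K=h/n$. The Jacobi function $\operatorname{sc}$ maps $(0,K)\times(0,K')$ onto the first quadrant, and $\operatorname{sc}(w+iK')=i/\operatorname{dn}w$. Therefore
$$e^y=\operatorname{sc}\frac{KT(y)}n,\qquad\psi_j(r)=-\log\operatorname{dn}\frac{K(r+2j)}n,$$
$$p_Y(y)\propto\frac{e^y}{\sqrt{(1+e^{2y})(1+(1-\kappa^2)e^{2y})}}.$$
So every pair of minimal orders occurs with log-concave cause, effect and noise densities.

**Small orders.** With $m=n=1$ and $\rho=\delta_0$ we obtain
$$p(x,y)\propto\frac{e^{x+y}}{1+e^{2x}+e^{2y}+(1-\kappa^2)e^{2x+2y}},$$
a reversible ANM that falls under Situation V of [10]. The density (1) is of type $(2,1,1)$, with one slit.

**A fixed family of mechanisms.** Take $m=n=1$ and $S=T$. The cause, the noise and the family $f(x;\vartheta)=-\log\operatorname{dn}(K(S(x)+\vartheta))$ are then fixed. Every symmetric finitely supported law of $\vartheta$ makes $(X,Y)$ exchangeable, however many atoms it has.

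## 5 Conclusion

Reversible mixtures of additive noise models exist with every pair of minimal orders, so their identifiability cannot be settled one backward component at a time. For continuous mechanisms and hyperbolic secant noise in both directions, the dependent reversible laws are exactly the billiard laws. In this class the informal conclusion of [5], that reversibility is exceptional, is correct, although the stated differential equations are not. We have not classified reversible mixtures in which either noise has another law.

# Supplementary

Both proofs use the following fact.

**Boundary principle.** Let $\Delta$ be bounded and holomorphic on a strip or rectangle. Suppose that, apart from finitely many points, its boundary values are imaginary on the top side and real elsewhere. Then $\Delta=0$.

Indeed, $\operatorname{Im}(\Delta^2)$ vanishes by the extended maximum principle [9, §3.6]. So $\Delta$ is a constant that is both real and imaginary.

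## A Proof of Lemma 1

**The kernels.** The function $q$ is imaginary on $\Lambda$ and has a simple pole at $i\pi/2$ with residue $1/(\pi i)$.

Let $r\notin\mathbb Z$. The function $k_h(\cdot,r)$ is even, 2-periodic and real on $\mathbb R$, so it is real on every line $\operatorname{Re}t\in\mathbb Z$. It is imaginary on $\operatorname{Im}t=h$, and hence vanishes on $\mathbb Z+ih$. Its poles in $0\le\operatorname{Im}t\le h$ are the points $\pm r+2\mathbb Z+ih$. They are simple, with residue $1/(\pi i)$.

**The mechanisms.** The slits cut the top side into segments $[a,a+d]+ih$ with integers $a,d$. For each segment, define $\psi$ on $[a,a+d]$ by
$$T(\psi(r)+i\pi/2)=r+ih,$$
and extend it to $\mathbb R$ by repeated even reflection about the endpoints. The behavior of $T^{-1}$ at the corners makes $\psi$ real-analytic, with $\psi'=0\ne\psi''$ at the reflection points.

The segment contributes the $d$ functions $\psi(r+2j)$, $0\le j<d$, which gives $n$ functions in all. For $r\notin\mathbb Z$, reflection into $[a,a+d]$ maps the points $r+2j$ bijectively onto $(\pm r+2\mathbb Z)\cap(a,a+d)$. This proves every assertion except (5).

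**The identity.** Let $r\notin\mathbb Z$, and let $\Delta(y)$ be the difference of the two sides of (5), continued to $\Sigma$. It is real on $\mathbb R$. It is imaginary on $\Lambda$ for the following reason: over the top side $T'$ is real and $k_h$ is imaginary, while over the vertical sides $T'$ is imaginary and $k_h$ is real.

Residues of differentials are invariant under a conformal change of variable. So both sides have simple poles with residue $1/(\pi i)$ at the points $\psi_j(r)+i\pi/2$, and these poles cancel. At a top corner $t_0$, the zero of $k_h$ compensates for $|T'|\asymp|T-t_0|^{-1}$. At infinity both sides tend to zero.

Thus $\Delta$ is bounded, and it vanishes by the boundary principle. The case $r\in\mathbb Z$ follows by continuity. ∎

## B Proof of Theorem 3

A billiard law follows sech models in both directions by Theorem 1. Conversely, suppose a dependent pair does. Every statement below about one variable has a counterpart for the other.

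Let $\nu$ and $\tilde\nu$ be the laws of $f_\theta(X)$ and $g_\omega(Y)$. Then $p_Y=q*\nu$ and $p_X=q*\tilde\nu$. By continuity, for all real $x,y$,
$$p(x,y)=p_X(x)\sum_ca_c\,q(y-f_c(x))=p_Y(y)\sum_db_d\,q(x-g_d(y)). \tag{7}$$
For real $z$ and $|\eta|<\pi/2$,
$$\operatorname{Re}q(z+i\eta)=\frac{\cosh z\cos\eta}{\pi(\sinh^2z+\cos^2\eta)},\qquad|q(z+i\eta)|=\frac1{\pi\sqrt{\sinh^2z+\cos^2\eta}}.$$
The first expression is a probability density in $z$ that concentrates at $0$ as $\eta\uparrow\pi/2$. Together with dominated convergence, this gives:

- **(a)** $p_Y$ is holomorphic with positive real part on $|\operatorname{Im}y|<\pi/2$;
- **(b)** $\operatorname{Re}p_Y(z+i\eta)\,dz\to\nu$ weakly as $\eta\uparrow\pi/2$;
- **(c)** $\cos\eta\cdot p_Y(z+i\eta)\to0$ if $z$ is not an atom of $\nu$.

### B.1 The polar curve

Put $u=e^{2x}$, $v=e^{2y}$ and $R(u,v)=p(x,y)/\sqrt{uv}$. By (7),
$$R(u,v)=\frac{2p_X(x)}{\pi\sqrt u}\sum_c\frac{a_ce^{f_c(x)}}{v+e^{2f_c(x)}}, \tag{8}$$
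and $R$ is likewise rational in $u$ for each fixed $v>0$.

A classical interpolation argument makes $R$ jointly rational. Fix distinct $v_1,\dots,v_{2C}>0$. We seek polynomials $N,P$ in $v$, of degrees at most $C-1$ and $C$, with $N(v_j)=R(u,v_j)P(v_j)$ for all $j$. These are $2C$ homogeneous linear equations over $\mathbb R(u)$ in $2C+1$ unknowns, so there is a nonzero solution with coefficients in $\mathbb R[u]$. For fixed $u>0$, the numerator of $N-RP$ has degree at most $2C-1$ and has $2C$ zeros. Hence $R=N/P$. We cancel common factors.

For all but finitely many $x$, the polynomial $P(u,\cdot)$ has full degree and shares no root with $N(u,\cdot)$. Call such $x$ *regular*. By (8), the roots are then simple and are the numbers $-e^{2f_c(x)}$. Near a regular $x$, each root is $-e^{2f(x)}$ for an analytic function $f$, which we call a *branch*. Its residue is
$$N/P_v=\tfrac2\pi\,a\,p_X(x)\,e^{f(x)-x}, \tag{9}$$
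where $a>0$ is the total weight of the mechanisms with $f_c(x)=f(x)$. By (9), $a$ is continuous in $x$. It takes finitely many values, so it is locally constant.

*The curve $\{P=0\}$ contains no horizontal or vertical line.* A horizontal line would give a constant branch. By (9), $p_X$ would then be $\sqrt u$ times a real rational function of $u$, and so would be imaginary on $\Lambda$ away from finitely many poles. By (b), $\tilde\nu$ would have finite support. The continuous functions $g_d$ would then be constant, and $X$ and $Y$ would be independent. Vertical lines are excluded by symmetry.

It follows that $\nu$ has no atoms, because an atom at $z$ would give $P(u,-e^{2z})=0$ for infinitely many $u$.

Squaring (9) gives
$$-\frac{\pi^2u}{4v}\Big(\frac N{P_v}\Big)^2=a^2p_X(x)^2. \tag{10}$$
Sum (10) over the branches on a regular interval. The left side becomes a symmetric rational function of the roots, and hence a rational function of $u$. So $p_X^2=A(u)$, and likewise $p_Y^2=B(v)$, for real rational functions $A$ and $B$.

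Let $\Gamma$ be an irreducible component of $\{P=0\}$ over $\mathbb C$. It contains the real arc of some branch, so it is invariant under complex conjugation. Identity (10), with $A(u)$ in place of $p_X^2$, extends from that arc to all of $\Gamma$. Hence all branches in $\Gamma$ have the same weight $a_\Gamma$. In the same way, its backward branches have a common weight $b_\Gamma$. Divide (10) by its backward counterpart and use $P_u\,du+P_v\,dv=0$ to obtain
$$B(v)\Big(\frac{dv}{2v}\Big)^2=\lambda_\Gamma^2\,A(u)\Big(\frac{du}{2u}\Big)^2\quad\text{on }\Gamma,\qquad\lambda_\Gamma=\frac{a_\Gamma}{b_\Gamma}. \tag{11}$$

### B.2 A conserved height

Let $F$ and $G$ be the distribution functions of $X$ and $Y$, continued to $|\operatorname{Im}z|<\pi/2$. In the coordinate $v$, the strip $\Sigma$ is the upper half-plane and $dG=\sqrt{B(v)}\,dv/(2v)$.

On $\mathbb R$, $p_Y$ tends to zero at both ends and is at least a positive multiple of $e^{-|y|}$. So $B$ has simple zeros at $0$ and $\infty$. By (a), its other zeros and its poles are negative. By (c), its poles are simple. Thus $G$ extends continuously to the closed upper half-plane, including $\infty$, and
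$$H_Y(v):=|\operatorname{Im}G|$$
is a continuous, conjugation-invariant function on the Riemann sphere. By (a), $\operatorname{Im}G(z+i\eta)$ increases strictly with $\eta$. So $H_Y$ vanishes exactly on $[0,\infty]$. Define $H_X(u)$ from $F$ in the same way.

Call the components of the closure of $\{v<0:B(v)>0\}$ *bands*, and the remaining intervals of the negative axis *gaps*. The value of $G$ moves horizontally along a band and vertically along a gap. By (b) and the absence of atoms, $z\mapsto-e^{2z}$ maps the support of $\nu$ onto the union of the bands.

Suppose $v_0\in\mathbb C$ is neither a zero nor a pole of $B$. Let $\zeta_Y$ be a local primitive of $\sqrt{B(v)}\,dv/(2v)$ that vanishes at $v_0$. Near $v_0$,
$$H_Y-H_Y(v_0)=\begin{cases}|\operatorname{Im}\zeta_Y|&\text{if }v_0>0,\\-|\operatorname{Im}\zeta_Y|&\text{if }v_0\text{ lies in a band},\\ \pm\operatorname{Im}\zeta_Y&\text{otherwise.}\end{cases} \tag{12}$$
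The signs in the first two cases come from the monotonicity in $\eta$. In a gap, $\zeta_Y$ is imaginary on the real axis, so $\operatorname{Im}\zeta_Y$ is conjugation-invariant and one sign serves on both sides.

We claim that $\lambda_\Gamma H_X(u)+H_Y(v)$ is superharmonic on the compact Riemann surface of $\Gamma$. Outside a finite set, $u$ and $v$ are local coordinates, (12) applies to both, and $\zeta_Y=\pm\lambda_\Gamma\zeta_X$ by (11). Add to this finite set the points over non-regular real $x$ or $y$. At any other point there are three cases.

- If $u>0$, the point lies on the arc of a branch. Along this arc $v<0$ and $\zeta_X$ is real, so $\zeta_Y$ is real and $v$ lies in a band. The two absolute values in (12) cancel, and the sum is locally constant.
- If $v>0$, the same holds by symmetry.
- Otherwise both terms are superharmonic by (12).

Finitely many points are removable for a continuous function that is superharmonic elsewhere [9, §3.6], which proves the claim. A superharmonic function on a compact connected surface is constant.

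Put $h_X=\max H_X$ and $h_Y=\max H_Y$. Both $u$ and $v$ map the surface onto the sphere, and both heights have minimum zero. So the constant equals both $h_Y$ and $\lambda_\Gamma h_X$. Therefore $\lambda_\Gamma=\lambda:=h_Y/h_X$ for every component, and
$$\lambda H_X(u)+H_Y(v)=h_Y \tag{13}$$
on every component, including its points at infinity.

### B.3 The distribution functions are comb maps

The points $(e^{2x},-e^{2f_c(x)})$ lie on $\{P=0\}$, and their second coordinates are dense in the bands. By (13), $H_Y=h_Y$ on every band. Off the bands and $[0,\infty]$, $H_Y$ is harmonic and not locally constant, so $H_Y<h_Y$ there.

Since $\operatorname{Re}G'>0$ on the convex set $\Sigma$, integration along segments shows that $G$ is injective. Along each horizontal line $\operatorname{Re}G$ increases from $0$ to $1$, so the image lies in $(0,1)\times(0,h_Y)$. The boundary values trace the sides of this rectangle, together with one vertical segment hanging from the top for each gap between two bands.

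The boundary of the image consists exactly of these boundary values. Hence $G$ is the map of a comb of width $1$ and height $h_Y$. Likewise, $F$ is the map of a comb of width $1$ and height $h_X$.

### B.4 The copula density extends across the slits

Let $\gamma(F(x),G(y))=p(x,y)/(p_X(x)p_Y(y))$ be the copula density. Fix a real $x$ and put $s=F(x)$. By (7),
$$\gamma(s,G(y))=\frac1{G'(y)}\sum_ca_c\,q(y-f_c(x)). \tag{14}$$
This continues $\gamma(s,\cdot)$ holomorphically to the comb. Apart from finitely many points, its boundary values are imaginary on the top and real on the bottom, the vertical sides and the slits.

The backward model gives a second formula, at first for regular real $y$:
$$\gamma(s,G(y))=\frac{2\sqrt u}{\pi p_X(x)}\sum_\Gamma b_\Gamma\sum_{u':\,(u',v)\in\Gamma}\frac{\sqrt{-u'}}{u-u'}. \tag{15}$$
If $v$ is off the bands, then (13) shows that every such $u'$ avoids $[0,\infty]$. With the principal square root, and points counted with multiplicity, the right side of (15) is therefore holomorphic in $v$ off the bands. By the identity theorem, it agrees with (14) on $\Sigma$.

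Let $v_0$ correspond to a slit tip. Choose a local coordinate $w$, real on the real axis, with $G=G(v_0)+iw^2$. Then $H_Y=H_Y(v_0)+\operatorname{Re}(w^2)$, and the real points $w$ and $-w$ lie on opposite sides of the slit at the same height.

We claim that the set of $u'$ in each inner sum of (15) is unchanged by $w\mapsto-w$. Consider an irreducible germ of $\Gamma$ at a point $(u_0,v_0)$. By (13), $0<H_X(u_0)<h_X$, so $u_0$ is not $0$, $\infty$ or a band end. Two cases remain.

- *$u_0$ is not a tip.* Then $\zeta_X$ is a local coordinate. By (11), the germ is $\lambda\zeta_X=\pm iw^2$ for one choice of sign, and this is invariant under $w\mapsto-w$.
- *$u_0$ is a tip.* Choose a real coordinate $z$ with $F=F(u_0)+iz^2$. Then (11) gives $\lambda z^2=\pm w^2$, and (13) selects the minus sign. So the germ is one of the lines $z=\pm iw/\sqrt\lambda$. Conjugation preserves $\Gamma$ and exchanges these lines, so both belong to $\Gamma$. Their union is invariant under $w\mapsto-w$.

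Thus (15) is even in $w$. The boundary values of $\gamma(s,\cdot)$ on the two sides of the slit agree near the tip, and hence along the whole slit by analyticity. By Morera's theorem, $\gamma(s,\cdot)$ is holomorphic on the entire open rectangle.

### B.5 Identification of the copula

The branches are nonconstant, so there is an interval of regular $x$ on which none of them meets a band end. Index the branches there by $e$, with weights $a^{(e)}$, and put
$$r_e=\operatorname{Re}G\big(f^{(e)}(x)+i\pi/2\big)\in(0,1).$$
By (14), $\gamma(s,\cdot)$ has simple poles at $r_e+ih_Y$, with residues $a^{(e)}/(\pi i)$. It is bounded away from these poles. Indeed, $G'$ blows up at the top corners, and at the bottom corners the sum in (14) is $O(e^{-|\operatorname{Re}y|})=O(|G'|)$. The properties of $k_h$ in Supplementary A and the boundary principle now give
$$\gamma(s,t)=\sum_ea^{(e)}k_{h_Y}(t,r_e).$$

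By (11), $dr_e=\pm\lambda\,ds$. Since $k_h$ is even and 2-periodic in $r$, there is a finitely supported probability measure $\sigma$ on $\mathbb R/2\mathbb Z$ such that
$$\gamma(s,t)=\int k_{h_Y}(t,\lambda s+\vartheta)\,\sigma(d\vartheta)=1+2\sum_{j\ge1}\frac{\operatorname{Re}(\hat\sigma_je^{i\pi j\lambda s})\cos\pi jt}{\cosh\pi jh_Y}. \tag{16}$$
By the backward formula in (7), $\gamma$ is analytic in $s$. So (16) holds on the whole unit square.

Exchanging $X$ and $Y$ gives another formula for $\gamma$ that is real-analytic on $\mathbb R^2$, and is even and 2-periodic in $s$. The right side of (16) must share these properties. Therefore, whenever $\hat\sigma_j\neq0$, the number $\hat\sigma_j$ is real and $j\lambda$ is an integer.

Since $\sigma$ is not uniform, some $j\ge1$ has $\hat\sigma_j\ne0$. Let $n$ be the greatest common divisor of all such $j$. Then $m=n\lambda$ is a positive integer. Put $h=nh_Y=mh_X$, and let $\rho$ be the image of $\sigma$ under $\vartheta\mapsto n\vartheta$. Its coefficients $\hat\rho_j=\hat\sigma_{nj}$ are real, so $\rho$ is symmetric. Equation (16) becomes
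$$\gamma(s,t)=W(ms,nt).$$

It remains to locate the slits. Suppose the comb of $G$ has a slit at abscissa $t_1$. By B.4, $W(ms,nt)$ is real for $t$ on this slit and $s$ in an interval, and hence for all real $s$. By (3), $\cos(\pi jnt)$ is then real on the slit whenever $\hat\rho_j\ne0$, which means $jnt_1\in\mathbb Z$. These indices $j$ have greatest common divisor $1$, so $nt_1\in\mathbb Z$. In the same way, the slits of the comb of $F$ lie at multiples of $1/m$.

Hence $S=mF$ and $T=nG$ are maps of integral combs of height $h$, and $p=F'G'\,\gamma(F,G)$ is the billiard density (4). ∎
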